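\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{The Price of Structure Preservation in the Regularization of Port-Hamiltonian Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much robustness is lost when a derivative output feedback that regularizes a port-Hamiltonian descriptor system, with prescribed dynamical order $r$, must also preserve its structure. Robustness is measured by the smallest perturbation of the state matrix, acting through the ports, that makes the closed loop singular or of index greater than one. We treat real systems with $n$ states under two standard rank conditions. If $n-r$ is even, the loss is at most a factor $\sqrt2$ in every dimension, and this constant is sharp. If $n-r$ is odd, the best margin is, within a factor $5/3$, the minimum of the unstructured optimum and an explicit measure of dissipation. We also determine exactly the effect of a bounded proportional feedback and the best margin against passive perturbations.
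\end{abstract}

\section{Introduction}\label{S1}
Port-Hamiltonian descriptor systems describe constrained physical systems in terms of the storage, exchange and dissipation of energy, see \cite{MehU23}. Such a model may be singular or of high index, and one then looks for a feedback that makes it regular and of index at most one. This is of little use if a tiny modelling error undoes the regularization.

For general descriptor systems, the use of the freedom in the feedback to improve the conditioning of the closed loop goes back to \cite{BunMN92,BunMN94}; see \cite{ElsHM95} for related completion problems. For port-Hamiltonian systems, distances to singularity and to high index of a given system are studied in \cite{BenMPS26,MehMW21}, and robust realizations of a given transfer function in \cite{BenPV26,MehV20}. The existence of structure-preserving regularizing feedbacks is characterized in \cite{ChuM24,ChuM26,ShiZ25}, and their robustness is named as an important question in \cite[Section~3]{ChuM24}.

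Our starting point is a parity obstruction found by Chu and Mehrmann \cite{ChuM26}. For completely observable systems they determine the dynamical orders $r$ that a regularizing, structure-preserving derivative feedback can assign. If a certain matrix $M$ is skew-symmetric, then $k=n-r$ has to be even. The obstruction vanishes as soon as $M$ has a nonzero symmetric part, however small. This suggests a quantitative question which, to our knowledge, has not been considered: \emph{at a given order, how much robustness does it cost to preserve the structure?}

Under the rank conditions \eqref{rank} below, and for perturbations of the state matrix through the ports, the best margin without structure preservation is the singular value $\sigma_k(M)$. We prove that the best margin $\delta_r$ with structure preservation satisfies
\[
\begin{array}{rcll}
\frac1{\sqrt2}\,\sigma_k(M)&\le\ \delta_r\ \le&\sigma_k(M)&\text{for even }k,\\[1ex]
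\frac35\min\{\sigma_k(M),\rho\}&\le\ \delta_r\ \le&\min\{\sigma_k(M),\rho\}&\text{for odd }k,
\end{array}
\]
where $\rho$ is the norm of the symmetric part of $M$. The constant $1/\sqrt2$ is sharp for every even $k$. In matrix terms, every real $M$ with $M+M^T\ge0$ has, for even $k$, a $k\times k$ orthogonal compression whose smallest singular value is at least $\sigma_k(M)/\sqrt2$. This extends the half-plane case of Drury's inequality between norm and numerical radius \cite{Dru24,LiW24} to the lower singular values. The proof combines a comparison of quadratic forms with an inertia criterion of Bernhardsson, Rantzer and Qiu \cite{BerRQ98}.

Section~\ref{S2} states three robust regularization problems, Section~\ref{S3} contains the results, and Section~\ref{S4} lists what remains open. Two lemmas are proved in the appendix.

\section{Preliminaries and Problem Statement}\label{S2}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The notation $P\ge0$ includes symmetry. The columns of $\cS_\infty(P)$ and $\cT_\infty(P)$ are orthonormal bases of $\ker P$ and $\ker P^T$.

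Consider the system
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $E,A\in\R^{n,n}$ and $B,C^T\in\R^{n,m}$. It is \emph{port-Hamiltonian} if there are $J,R,Q\in\R^{n,n}$ with
\begin{equation}\label{ph}
A=(J-R)Q,\quad C=B^TQ,\quad J=-J^T,\quad Q^TE\ge0,\quad Q^TRQ\ge0 .
\end{equation}
This is equivalent to the definition in \cite{ChuM26}. Neither $E$ nor $Q$ has to be invertible. We assume that
\begin{equation}\label{rank}
\rank C=m,\qquad \rank\mat{E\\ C}=n.
\end{equation}
Both conditions are part of the hypotheses for order assignment in \cite{ChuM26}. Remark~\ref{rem:rank} removes the second one when $Q$ is nonsingular.

We call a pencil $(E,A)$ \emph{impulse-free} if it is regular and of index at most one. This holds if and only if $\cT_\infty^T(E)A\cS_\infty(E)$ is nonsingular, see \cite{BunMN92}.

The feedback $u=Fy-K\dot y+v$ with $K,F\in\R^{m,m}$ gives
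\begin{equation}\label{cl}
(E+BKC)\dot x=(A+BFC)x+Bv,\qquad y=Cx.
\end{equation}
The \emph{order} of \eqref{cl} is $\rank(E+BKC)$. The pair $(K,F)$ is \emph{admissible} if \eqref{cl} is port-Hamiltonian, possibly with a different $Q$. The \emph{margin} of \eqref{cl} is
\[
d(K,F)=\inf\bigl\{\|\Delta\| : (E+BKC,\,A+B(F+\Delta)C)\text{ is not impulse-free}\bigr\},
\]
where $\Delta\in\R^{m,m}$ and $\inf\emptyset=\infty$. Thus $\Delta$ is an unmodelled static load at the ports, and the leading matrix is not perturbed. The feedback is regularizing exactly when $d(K,F)>0$. The \emph{passive margin} $d^{\rm p}(K,F)$ is defined in the same way with the restriction $\Delta+\Delta^T\le0$.

For a prescribed order $r$ we consider three problems.

a) \emph{Robust regularization by derivative output feedback:} Compare the supremum $\delta_r$ of $d(K,0)$ over admissible pairs $(K,0)$ of order $r$ with the supremum $\delta_r^{\rm u}$ over all $K$ of order $r$.

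b) \emph{Robust regularization by derivative and proportional output feedback:} For $\gamma\ge0$, find the supremum $\delta_r(\gamma)$ of $d(K,F)$ over admissible pairs of order $r$ with $\|F\|\le\gamma$.

c) \emph{Robust regularization against passive loads:} Find the supremum $\delta_r^{\rm p}$ of $d^{\rm p}(K,0)$ over admissible pairs $(K,0)$ of order $r$.

\section{Main Results}\label{S3}
Preserving the structure forces one subspace to describe both the left and the right kernel of $E+BKC$. The first lemma makes this precise. It is a coordinate-free version of the reduction in \cite{ChuM26}, and $-M$ is the matrix that appears in the parity condition there.

\begin{lemma}\label{lem:red}
Let \eqref{sys} be port-Hamiltonian and satisfy \eqref{rank}. Then the matrices
\begin{equation}\label{M}
\mat{*&Y\\ X&-K_0}=\mat{E&B\\ C&0}^{-1},\qquad M=-XAY\in\R^{m,m}
\end{equation}
are well defined, $M+M^T\ge0$, and the following assertions hold.

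(i) If $(K,F)$ is admissible, then $K+K_0\ge0$. Conversely, if $K+K_0\ge0$ and $F+F^T\le0$, then $(K,F)$ is admissible.

(ii) For arbitrary $K,F$, let $S=\cS_\infty(K+K_0)$ and $T=\cT_\infty(K+K_0)$ have $k$ columns. Then \eqref{cl} has order $n-k$, and it is impulse-free if and only if $T^T(M-F)S$ is nonsingular.
\end{lemma}
\begin{proof} See the appendix.\end{proof}

The possible orders are therefore $n-m\le r\le n$, and all margins are infinite for $r=n$. From now on let $1\le k=n-r\le m$, and write
\[
M=H+N,\qquad H=H^T\ge0,\qquad N=-N^T,\qquad \rho=\|H\|.
\]
Lemma~\ref{lem:red} gives $d(K,F)=\sigma_k(T^T(M-F)S)$. Without structure, $\im S$ and $\im T$ can be chosen independently, and singular vectors of $M$ are optimal. For admissible feedback we may take $T=S$, and every $S$ with orthonormal columns is realized by
\begin{equation}\label{K}
K=-K_0+I-SS^T.
\end{equation}
Hence
\begin{equation}\label{opt}
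\delta_r^{\rm u}=\sigma_k(M),\qquad \delta_r=\max_{S^TS=I_k}\sigma_k(S^TMS).
\end{equation}
We call $S^TMS$ the \emph{compression} of $M$ to $\cS=\im S$. Every $M$ with $M+M^T\ge0$ occurs: take $E=0$, $A=-M$ and $B=C=Q=I$.

To estimate \eqref{opt} we count singular values by inertia. For symmetric $P,P'$, let $\pi[P,P']$ be the number of positive squares of the real quadratic form
\[
h[P,P'](p,q)=p^TPp+q^TP'q+2q^TNp .
\]
This number is nondecreasing in $P$ and $P'$. Rescaling $p$ and $q$ shows that
\begin{equation}\label{scale}
\pi[\omega P,\omega^{-1}P']=\pi[P,P'],\qquad \omega>0.
\end{equation}
For $\tau>0$ put $h_\tau=h[H-\tau I,-H-\tau I]$. With $x=p-q$ and $y=p+q$ we have $h_\tau=y^TMx-\frac\tau2(\|x\|^2+\|y\|^2)$, a form with eigenvalues $(\pm\sigma_i(M)-\tau)/2$. Therefore
\begin{equation}\label{count}
\pi[H-\tau I,-H-\tau I]=\#\{i:\sigma_i(M)>\tau\}.
\end{equation}
Restricting the forms to $\cS\times\cS$ amounts to compressing all matrices to $\cS$, so \eqref{scale} and \eqref{count} also apply to these restrictions.

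The second lemma is a version with strict inequalities of the criterion in \cite{BerRQ98}, which was developed for real perturbation values. We include a proof of the form that we need.

\begin{lemma}\label{lem:brq}
Let $N$ be real skew-symmetric, and let $P_t=P+tG$ with real symmetric $P,G$. If $\pi[P_t,P_{-t}]\ge2\ell$ for all $t\in[0,1]$, then there is a real subspace $\cS$ with $\dim\cS\le2\ell$ such that $h[P_1,P_{-1}]$ has at least $2\ell$ positive squares on $\cS\times\cS$.
\end{lemma}
\begin{proof} See the appendix.\end{proof}

Our main theorem concerns Problem a).

\begin{theorem}\label{thm:a}
Let \eqref{sys} be port-Hamiltonian and satisfy \eqref{rank}, and let $1\le k=n-r\le m$. Put $\beta_k=\sigma_k(M)$ for even $k$ and $\beta_k=\min\{\sigma_k(M),\rho\}$ for odd $k$.

(i) If $k$ is even, then $\beta_k/\sqrt2\le\delta_r\le\beta_k$.

(ii) If $k$ is odd, then $\frac35\beta_k\le\delta_r\le\beta_k$.

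(iii) In both cases $\delta_r\ge\min\{\beta_k,\sigma_k(M)-\rho\}$. In particular, $\delta_r=\rho$ if $k$ is odd and $\sigma_k(M)\ge2\rho$.
\end{theorem}

\begin{proof}
Clearly $\delta_r\le\sigma_k(M)$. If $k$ is odd, then $S^TMS$ has a real eigenvalue with a real unit eigenvector $a$. This eigenvalue equals $a^TS^THSa\in[0,\rho]$, so $\sigma_k(S^TMS)\le\rho$. This proves the upper bounds.

For the lower bounds in (i) and (ii), set
\[
(c,s)=\bigl(\tfrac1{\sqrt2},\tfrac1{\sqrt2}\bigr)\ \text{ for even }k,\qquad
(c,s)=\bigl(\tfrac45,\tfrac35\bigr)\ \text{ for odd }k.
\]
By homogeneity of \eqref{opt}, it suffices to show that $\beta_k>1$ implies $\delta_r>s$. Define
\[
f_t(\xi)=\frac{c+t}{s}\,\xi-(1+ct),\qquad \kappa=\frac{1+c}{s}=\frac{s}{1-c}.
\]
Then
\begin{equation}\label{ends}
f_1(\xi)=\kappa(\xi-s),\qquad f_{-1}(\xi)=-\kappa^{-1}(\xi+s).
\end{equation}
For $t\in[0,1]$, $\xi\ge0$ and $\omega=1+ct$ we have
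\begin{equation}\label{key}
\omega^{-1}f_t(\xi)\ge\frac cs\,\xi-1,\qquad \omega f_{-t}(\xi)\ge-\xi-1.
\end{equation}
The first inequality follows from $c+t\ge c(1+ct)$. The second follows from
\[
\omega f_{-t}(\xi)=-\frac{(1+ct)(t-c)}{s}\,\xi-(1-c^2t^2),
\]
because $(1+ct)(t-c)\le(1+c)(1-c)=s^2\le s$.

(i) Let $k$ be even and $\sigma_k(M)>1$, and set
\begin{equation}\label{Peven}
P_t=f_t(H).
\end{equation}
Since $H\ge0$ and $c=s$, relations \eqref{scale}, \eqref{key} and \eqref{count} give
\[
\pi[P_t,P_{-t}]=\pi[\omega^{-1}P_t,\omega P_{-t}]\ge\pi[H-I,-H-I]\ge k,\qquad t\in[0,1].
\]
Let $\cS$ be the subspace from Lemma~\ref{lem:brq} with $2\ell=k$. By \eqref{ends} and \eqref{scale}, the form $h_s$ has at least $k$ positive squares on $\cS\times\cS$. By \eqref{count}, the compression of $M$ to $\cS$ has at least $k$ singular values greater than $s$. Hence $\dim\cS=k$ and $\delta_r>s$.

(ii) Let $k$ be odd, $\sigma_k(M)>1$ and $\rho>1$. For $k=1$, \eqref{opt} gives $\delta_r=\rho$, so let $k\ge3$. After an orthogonal change of basis,
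\[
H=\mat{\rho&0\\0&\hat H},\qquad N=\mat{0&-b^T\\ b&\hat N}.
\]
Define $\hat h$ and $\hat\pi$ with $\hat N$ in place of $N$. For $0<\tau<\rho$, $p=(p_1,\hat p)$ and $q=(q_1,\hat q)$, completing squares yields
\begin{equation}\label{squares}
\begin{split}
h_\tau(p,q)={}&(\rho-\tau)\Bigl(p_1+\frac{b^T\hat q}{\rho-\tau}\Bigr)^2
-(\rho+\tau)\Bigl(q_1+\frac{b^T\hat p}{\rho+\tau}\Bigr)^2\\
&+\hat h[D_\tau,D'_\tau](\hat p,\hat q),
\end{split}
\end{equation}
where
\[
D_\tau=\hat H-\tau I+\frac{bb^T}{\rho+\tau},\qquad
D'_\tau=-\hat H-\tau I-\frac{bb^T}{\rho-\tau}.
\]
With $\tau=1$ and \eqref{count}, we obtain $\hat\pi[D_1,D_1']\ge k-1$. Set
\begin{equation}\label{Podd}
P_t=f_t(\hat H)+\frac{f_t(\rho)}{\rho^2-s^2}\,bb^T.
\end{equation}
This family is affine in $t$, and \eqref{ends} gives $P_1=\kappa D_s$ and $P_{-1}=\kappa^{-1}D_s'$. Since $\rho>1$,
\[
\bigl(\tfrac43\rho-1\bigr)(\rho+1)-(\rho^2-s^2)=\frac{\rho^2+\rho}{3}-\frac{16}{25}>0,
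\qquad \frac{\rho+1}{\rho^2-s^2}\le\frac1{\rho-1}.
\]
Together with \eqref{key}, these inequalities show that $\omega^{-1}P_t\ge D_1$ and $\omega P_{-t}\ge D_1'$. Thus $\hat\pi[P_t,P_{-t}]\ge k-1$ on $[0,1]$.

By Lemma~\ref{lem:brq} and \eqref{scale}, there is a subspace $\hat\cS$ of dimension at most $k-1$ such that $\hat h[D_s,D_s']$ has at least $k-1$ positive squares on $\hat\cS\times\hat\cS$. Let $\cS=\R\oplus\hat\cS$. By \eqref{squares}, the form $h_s$ has at least $k$ positive squares on $\cS\times\cS$, and $\delta_r>s$ follows as in (i).

(iii) The matrix $\frac\rho2I+N$ has singular values $(\sigma_i(N)^2+\rho^2/4)^{1/2}$, and $\|H-\frac\rho2I\|\le\frac\rho2$. Therefore
\begin{equation}\label{weyl}
\bigl|\sigma_i(M)-(\sigma_i(N)^2+\rho^2/4)^{1/2}\bigr|\le\rho/2,
\end{equation}
and the same estimate holds, with the same $\rho$, for every compression. Consequently, if all singular values of a compression of $N$ are at least $\sigma_k(N)$, then all those of the corresponding compression of $M$ are at least $\sigma_k(M)-\rho$. For even $k$, the real Schur form of $N$ provides such a compression of size $k$.

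Let $k$ be odd. We may assume $k\ge3$ and $\sigma_k(M)>\rho$. Then $\sigma_k(N)>0$ by \eqref{weyl}. The nonzero singular values of $N$ come in pairs, so $k<m$ and $\sigma_{k+1}(N)=\sigma_k(N)$. Choose orthonormal vectors $e,w$ with $He=\rho e$ and $Ne\in\R w$, and let $N'$ be the compression of $N$ to $\{e,w\}^\perp$. In an orthonormal basis starting with $e,w$, the matrix $N-\diag(0,0,N')$ vanishes outside its second row and column. Its rank is at most two, so $\sigma_{k-1}(N')\ge\sigma_{k+1}(N)=\sigma_k(N)$.

The real Schur form of $N'$ thus gives a subspace $\cS'\subseteq\{e,w\}^\perp$ of dimension $k-1$ on which the compression $M'$ of $M$ satisfies $\sigma_{k-1}(M')\ge\sigma_k(M)-\rho$. Both $Me$ and $M^Te$ are orthogonal to $\cS'$. Hence the compression of $M$ to $\R e\oplus\cS'$ is $\diag(\rho,M')$, which proves (iii).
\end{proof}

In particular, $\delta_r>0$ if and only if $k\le\rank M$ and, for odd $k$, $H\ne0$. This is the existence criterion of \cite{ChuM26}. Part (iii) shows that a small dissipation hardly relieves the parity obstruction: for odd $k$, the ratio $\delta_r^{\rm u}/\delta_r$ can be arbitrarily large.

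The next result shows that the constant in (i) is sharp and that it fails for odd $k$.

\begin{theorem}\label{thm:sharp}
For every even $k\ge2$ there is a port-Hamiltonian system satisfying \eqref{rank} with $\delta_{n-k}=\beta_k/\sqrt2>0$. There is also such a system with $0<\delta_{n-3}\le\frac23\beta_3$.
\end{theorem}

\begin{proof}
It suffices to specify $M$. For even $k$, let $M$ be the direct sum of $k$ copies of
\[
\mat{2&-\sqrt3\\ \sqrt3&0}.
\]
This block is extremal for Drury's inequality \cite{Dru24,LiW24}. Its singular values are $3$ and $1$, so $\beta_k=3$. For a unit vector $z\in\C^{2k}$ put $a=\sum_i|z_{2i-1}|^2$. Then
\[
|z^*Mz|^2\le4a^2+12a(1-a)\le\tfrac92 .
\]
Every eigenvalue of a compression has the form $z^*Mz$. Hence $\delta_{n-k}\le3/\sqrt2$, and equality follows from Theorem~\ref{thm:a}.

For $k=3$ take
\[
M=\diag(6M_0,3M_0),\qquad M_0=\mat{1&-\sqrt2\\ \sqrt2&0}.
\]
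The singular values of $M$ are $12,6,6,3$, and $\rho=6$, so $\beta_3=6$. Suppose that the compression to a hyperplane $\cS=x^\perp$ has all singular values greater than $4$. The matrix
\[
\cH=\mat{H-4I&N^T\\ N&-H-4I}
\]
of $h_4$ has three positive and five negative eigenvalues, while its restriction to $\cS\times\cS$ has three of each sign. So $h_4$ is negative definite on the $\cH$-orthogonal complement of $\cS\times\cS$. This means that $\Gamma=(I_2\otimes x)^T\cH^{-1}(I_2\otimes x)$ is negative definite. After a permutation, $\cH$ splits into four $2\times2$ blocks, and inverting them gives
\begin{align*}
\Gamma_{11}&=\tfrac1{20}x_1^2+\tfrac5{16}x_2^2+\tfrac27x_3^2-\tfrac7{10}x_4^2,\\
\Gamma_{22}&=\tfrac18x_1^2-\tfrac1{40}x_2^2-\tfrac25x_3^2+\tfrac1{14}x_4^2,\\
\Gamma_{12}&=-\tfrac{9\sqrt2}{80}x_1x_2+\tfrac{18\sqrt2}{35}x_3x_4 .
\end{align*}
From $0<-\Gamma_{11}\le\frac7{10}x_4^2-\frac5{16}x_2^2$ we get $x_2^2/40\le x_4^2/14$, and so $0<-\Gamma_{22}\le\frac25x_3^2-\frac18x_1^2$. The inequality $(a_1^2-b_1^2)(a_2^2-b_2^2)\le(a_1a_2-b_1b_2)^2$ now gives
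\[
\sqrt{\Gamma_{11}\Gamma_{22}}\le\tfrac{\sqrt7}5|x_3x_4|-\tfrac{\sqrt{10}}{16}|x_1x_2|
\le\tfrac{18\sqrt2}{35}|x_3x_4|-\tfrac{9\sqrt2}{80}|x_1x_2|\le|\Gamma_{12}|.
\]
This contradicts the definiteness of $\Gamma$. Hence $\delta_{n-3}\le4$.
\end{proof}

Problem b) reduces exactly to Problem a).

\begin{theorem}\label{thm:b}
Under the assumptions of Theorem~\ref{thm:a}, $\delta_r(\gamma)=\delta_r+\gamma$ for every $\gamma\ge0$.
\end{theorem}

\begin{proof}
The upper bound follows from $\sigma_k(S^T(M-F)S)\le\sigma_k(S^TMS)+\|F\|$.

Conversely, let $S$ be optimal in \eqref{opt}. For $\varepsilon>0$ consider the polar decomposition $S^TMS+\varepsilon I=U_\varepsilon P_\varepsilon$ with $P_\varepsilon>0$. If $U_\varepsilon z=\lambda z$ and $z\ne0$, then $z^*(S^TMS+\varepsilon I)z=\lambda z^*P_\varepsilon z$, so $\re\lambda>0$, cf.\ \cite{HorS59}. As $U_\varepsilon$ is normal, $U_\varepsilon+U_\varepsilon^T\ge0$. A limit along a subsequence gives $S^TMS=UP$ with $U$ orthogonal, $U+U^T\ge0$ and $P\ge0$.

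Take $K$ from \eqref{K} and $F=-\gamma SUS^T$. This pair is admissible by Lemma~\ref{lem:red}, $\|F\|=\gamma$, and $S^T(M-F)S=U(P+\gamma I)$. Its margin is $\delta_r+\gamma$.
\end{proof}

For Problem c) there is a closed formula, in which only the kernel of $H$ matters and not its size.

\begin{theorem}\label{thm:c}
Under the assumptions of Theorem~\ref{thm:a}, let $\nu=\rank H$ and $Z=\cS_\infty(H)$. Then
\[
\delta_r^{\rm p}=\begin{cases}
\infty,& k\le\nu,\\
\sigma_{k-\nu}(NZ),& 1\le\nu<k,\\
\sigma_k(N),&\nu=0,\ k\text{ even},\\
0,&\nu=0,\ k\text{ odd}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $(K,0)$ be admissible, with $S$ as in Lemma~\ref{lem:red} and $\cS=\im S$. We first show that
\begin{equation}\label{dp}
d^{\rm p}(K,0)=\inf\{\|S^TNx\| : x\in\cS\cap\ker H,\ \|x\|=1\}.
\end{equation}
Suppose that $\Delta+\Delta^T\le0$ and $S^T(M-\Delta)x=0$ for a unit vector $x\in\cS$. Then $x^THx=x^T\Delta x\le0$, so $Hx=0$ and $\|\Delta\|\ge\|S^TNx\|$. Conversely, for $x$ as in \eqref{dp}, the vector $w=SS^TNx$ is orthogonal to $x$. The skew-symmetric matrix $\Delta=wx^T-xw^T$ has norm $\|S^TNx\|$ and satisfies $S^T(M-\Delta)x=0$. This proves \eqref{dp}.

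If $k\le\nu$, choose $\cS\subseteq\im H$. If $\nu=0$, then $d^{\rm p}(K,0)=d(K,0)$, and Theorem~\ref{thm:a} applies with $\rho=0$.

Now let $1\le\nu<k$ and $j=k-\nu$. Since $\dim(\cS\cap\ker H)\ge j$, the Courant--Fischer theorem gives $\delta_r^{\rm p}\le\sigma_j(NZ)$. For the reverse inequality we may assume $\sigma_j(NZ)>0$. Fix $0<\tau<\sigma_j(NZ)$ different from all singular values of $NZ$, and set
\[
\Phi=Z^T(N^TN-\tau^2I)Z,\qquad \Psi=Z^T(N^TN-\tau^2I)NZ .
\]
Then $\Phi$ is symmetric and nonsingular with $j_0\ge j$ positive eigenvalues, and $\Psi$ is skew-symmetric. For $\varepsilon>0$, the matrix $W_\varepsilon=\Phi^{-1}(\Psi+\varepsilon I)$ satisfies $\Phi W_\varepsilon+W_\varepsilon^T\Phi=2\varepsilon I>0$. By the inertia theorem \cite{OstS62}, this inequality implies that $W_\varepsilon$ has exactly $j_0$ eigenvalues in the open right half plane. By Lyapunov's theorem, $\Phi$ is positive definite on the associated real invariant subspace. Letting $\varepsilon\to0$ along a subsequence, we obtain a $\Phi^{-1}\Psi$-invariant subspace $\mathcal L$ of dimension $j_0$ on which $\Phi$ is nonnegative. Thus $\cS_0=Z\mathcal L\subseteq\ker H$ satisfies
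\begin{equation}\label{exp}
\|Nx\|\ge\tau\|x\|,\qquad x\in\cS_0 .
\end{equation}
If $x=Za\in\cS_0$ and $Nx=Za'\in\ker H$, then $\Psi a=\Phi a'$, and so $Nx\in\cS_0$. Since $\ker H$ has codimension $\nu$, it follows that
\begin{equation}\label{defect}
\dim(\cS_0+N\cS_0)\le\dim\cS_0+\nu .
\end{equation}

Property \eqref{defect} passes to a suitable hyperplane of $\cS_0$. If $N\cS_0\subseteq\cS_0$, any hyperplane works because $\nu\ge1$. Otherwise choose $0\ne y\in\cS_0+N\cS_0$ orthogonal to $\cS_0$, and take $\{x\in\cS_0:y^TNx=0\}$. This hyperplane and its image under $N$ are orthogonal to $y$, so the left side of \eqref{defect} decreases by at least one. We may therefore assume $\dim\cS_0=j$.

By \eqref{defect}, there is a $k$-dimensional space $\cS=\cS_0\oplus\im V$, with $V\in\R^{m,\nu}$, that contains $N\cS_0$. By \eqref{exp}, $\|S^TNx\|\ge\tau\|x\|$ on $\cS_0$. An arbitrarily small change of $V$ achieves $\rank(HV)=\nu$, and then $\cS\cap\ker H=\cS_0$. Hence \eqref{dp} and continuity give $\delta_r^{\rm p}\ge\tau$. Now let $\tau$ tend to $\sigma_j(NZ)$.
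\end{proof}

The proof of Theorem~\ref{thm:a} is constructive. For $\beta_k>0$ and $\varepsilon>0$, the following steps produce an admissible derivative feedback with margin greater than $s\beta_k/(1+\varepsilon)$.

\begin{algorithm}
i) Compute $K_0$ and $M$ from \eqref{M}, and rescale $M$ so that $\beta_k=1+\varepsilon$.

ii) If $k=1$, let $S$ be a dominant unit eigenvector of $H$. Otherwise form $P_t$ from \eqref{Peven} or \eqref{Podd}, and compute the subspace of Lemma~\ref{lem:brq} from the eigenvalue problem in its proof. For odd $k$, add the dominant eigenvector of $H$ that was split off. Let $S$ be an orthonormal basis of the result.

iii) Define $K$ by \eqref{K}.
\end{algorithm}

The matrix $Q$ is not needed. Step ii) uses a generic perturbation and a nonsymmetric eigenvalue problem, and we do not claim that it is backward stable.

\begin{remark}
For an impulse-free closed loop, the transfer function of \eqref{cl} tends to $S(T^T(M-F)S)^{-1}T^T$ at infinity. Hence $1/\delta_r$ is the least high-frequency gain attainable by admissible regularizing derivative feedback of order $r$.

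The existence proof in \cite{ChuM26} selects $S$ from Schur vectors of $M$, which can be far from optimal. Let $M$ be upper triangular with ones on the diagonal and twos above it, so that all entries of $H$ equal one. For $k=1$, every Schur vector gives the margin $1$, whereas $\delta_{n-1}=m$.
\end{remark}

\begin{remark}
Let $M_c$ be complex with $M_c+M_c^*\ge0$ and numerical radius $w(M_c)$. Its real representation $M$ is unitarily similar to $\diag(M_c,\overline{M_c})$. Theorem~\ref{thm:a}(i) with $k=2$ therefore implies $\|M_c\|\le\sqrt2\,w(M_c)$, which is the half-plane case of \cite{Dru24}.
\end{remark}

\begin{remark}
If $Q=I$, then Theorems~\ref{thm:a} and \ref{thm:c} also cover perturbations $A+\Delta$ with $\Delta\in\R^{n,n}$. Indeed, the proof of Lemma~\ref{lem:red} shows that $X=Y^T$ and that the kernels of $E+BKC$ range over the subspaces of $\im Y$. One only has to replace $M$ by $-V^TAV$, where the columns of $V$ are an orthonormal basis of $\im Y$.
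\end{remark}

\begin{remark}\label{rem:rank}
For nonsingular $Q$, the second condition in \eqref{rank} can be dropped. Multiplying the state equation by $Q^T$, we may assume $Q=I$. Split off $\mathcal N=\ker E\cap\ker C$ and define $Y,K_0$ on $\mathcal N^\perp$. The proof of Lemma~\ref{lem:red}(i) is unchanged, and both kernels of $E+BKC$ are enlarged by $\mathcal N$. Since $A+A^T\le0$, a suitable basis of $\mathcal N$ gives
\[
-\diag(Y,I)^TA\diag(Y,I)=\mat{M_{11}&M_{12}&M_{13}\\ M_{21}&M_{22}&0\\ -M_{13}^T&0&0},
\]
with $M_{22}$ nonsingular and $M_{13}\in\R^{m,n_0}$. The matrix $M'=M_{11}-M_{12}M_{22}^{-1}M_{21}$ has a positive semidefinite symmetric part. Put $\mathcal D=\ker M_{13}^T$. By block elimination, \eqref{cl} is impulse-free if and only if $S^TM_{13}$ and $T^TM_{13}$ have rank $n_0$ and $M'-F$ defines a nondegenerate pairing between $\im T\cap\mathcal D$ and $\im S\cap\mathcal D$.

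If $\rank M_{13}<n_0$, no feedback is regularizing. Otherwise every subspace of $\mathcal D$ occurs as such an intersection, as one sees by adding $\im M_{13}$ to it. Theorems~\ref{thm:a}, \ref{thm:b} and \ref{thm:c} then hold with $M$ the compression of $M'$ to $\mathcal D$ and $k=n-r-\dim\mathcal N-n_0$, for $1\le k\le m-n_0$.
\end{remark}

\section{Concluding Remarks}\label{S4}
For real systems satisfying \eqref{rank} and perturbations through the ports, preserving the port-Hamiltonian structure costs at most the sharp factor $\sqrt2$ in robustness when $n-r$ is even. When $n-r$ is odd, the margin is also limited by the dissipation $\rho$, and this is the only further limitation up to a factor $5/3$. We have not determined the best constant in Theorem~\ref{thm:a}(ii); it lies between $3/5$ and $2/3$. Perturbations of $E$ and errors in $K$ are not covered by our margins.

\section{Appendix}

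\subsection{Proof of Lemma~\ref{lem:red}}
Let $Ex+Bw=0$ and $Cx=0$. Then $x^TQ^TEx=-x^TC^Tw=0$, so $Q^TEx=0$ and hence $C^Tw=0$. By \eqref{rank}, $w=0$ and $x=0$. Thus the inverse in \eqref{M} exists, and
\[
EY=BK_0,\qquad CY=I,\qquad XE=K_0C,\qquad XB=I.
\]
It follows that $Q^TEY=C^TK_0$ and $K_0=Y^TQ^TEY\ge0$. Transposing gives $Y^TQ^TE=K_0C$, and also $Y^TQ^TB=I$. By uniqueness of the inverse, $X=Y^TQ^T$. Hence $M+M^T=2Y^TQ^TRQY\ge0$.

Put $L=K+K_0$ and $E_K=E+BKC$, so that $E_KY=BL$ and $XE_K=LC$.

(i) If \eqref{cl} satisfies \eqref{ph} with some $\tilde Q$, then $L=Y^T\tilde Q^TE_KY\ge0$. Conversely, if $L\ge0$, then
\[
Q^TE_K=(I-YC)^TQ^TE(I-YC)+C^TLC\ge0 .
\]
If also $F+F^T\le0$, then \eqref{ph} holds for \eqref{cl} with the same $Q$ and with $J+\frac12B(F-F^T)B^T$ and $R-\frac12B(F+F^T)B^T$ in place of $J$ and $R$.

(ii) If $E_Kx=0$ and $y=Cx$, then
\[
\mat{E&B\\ C&0}\mat{x\\ Ky}=\mat{0\\ y},
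\]
so $x=Yy$ and $Ly=0$. Since $E_KY=BL$ and $CY=I$, the columns of $YS$ are a basis of $\ker E_K$. The $k$ columns of $X^TT$ are independent and lie in $\ker E_K^T$, so they are a basis of it. The assertion follows from
\[
T^TX(A+BFC)YS=-T^T(M-F)S. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:brq}}
With $z=p+iq$ and the Hermitian matrix $\Phi=P+iN$, we have
\[
h[P_t,P_{-t}](p,q)=g_t(z):=z^*\Phi z+t\re(z^TGz).
\]
It suffices to find a complex subspace of dimension $\ell$ on which $g_1$ is positive definite. The real and imaginary parts of a basis then span the required $\cS$.

\emph{Generic data.} By compactness of $[0,1]$, the hypothesis survives small changes of the Hermitian matrix $\Phi$ and of the symmetric matrix $G$, which may now be complex. Replace $\Phi$ by $\Phi-\varepsilon I$ and then make a much smaller generic perturbation. This decreases $g_1$, so it is enough to treat the new data. We may thus assume that $\Phi$ and $G$ are nonsingular and that $W=\Phi^{-1}\overline G\,\overline\Phi^{-1}G$ has simple eigenvalues different from $1$. These conditions fail only on a real algebraic set, which is proper because they hold for $\Phi=I$, $G=\diag(2,3,\ldots)$.

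\emph{Decomposition.} The antilinear map $\cA z=\Phi^{-1}\overline G\bar z$ satisfies $\cA^2=W$ and $w^TGz=(\cA w)^*\Phi z$. It maps the eigenspace of $W$ for $\lambda$ onto that for $\bar\lambda$. Let $z,w$ be eigenvectors for $\lambda,\lambda'$. Since $\Phi W$ is Hermitian, $w^*\Phi z=0$ unless $\lambda'=\bar\lambda$. Consequently $w^TGz=0$ unless $\lambda'=\lambda$. The space is therefore a direct sum, orthogonal for both $\Phi$ and $G$, of complex lines belonging to real eigenvalues and complex planes belonging to nonreal conjugate pairs. Both forms are nondegenerate on each summand.

On a line, we can scale the basis vector $z$ so that $z^*\Phi z=\pm1$ and $z^TGz=\mu>0$. We call the line positive or negative according to this sign. Its eigenvalue is $\mu^2$, so the parameters $\mu$ are distinct and different from $1$. We have $g_t(\zeta z)=\pm|\zeta|^2+t\mu\re\zeta^2$. A positive line thus contributes two positive squares if $t\mu<1$ and one otherwise. A negative line contributes one if $t\mu>1$ and none otherwise.

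On a plane, choose $z$ with $Wz=\lambda z$ and $z^TGz=1$, and let $w=\cA z$. Then
\[
z^*\Phi z=w^*\Phi w=w^TGz=0,\qquad w^*\Phi z=1,\qquad w^TGw=\bar\lambda .
\]
Take $\zeta$ with $\zeta^2=-\bar\lambda$ and $\re\zeta>0$. The vector $u=\zeta z+w$ satisfies $u^TGu=0$ and $u^*\Phi u>0$, so $g_1$ is positive definite on $\C u$. A vector $y$ in the radical of $g_t$ on the plane satisfies $y=-t\cA y$, hence $y=t^2Wy$, and so $y=0$. Therefore $g_t$ has exactly two positive squares on the plane for every $t$, as it does for $t=0$.

\emph{Counting.} Let $a$ be the number of planes plus the number of positive lines with $\mu<1$. Each of these summands contains a complex line on which $g_1$ is positive definite. Let $1<\mu_1<\cdots<\mu_b$ be the parameters of the other positive lines, and let $\mu_1'>\mu_2'>\cdots$ be those of the negative lines. Put $d=\max\{0,2\ell-2a-b\}$. With $\theta=1/t$, the hypothesis gives
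\[
\#\{j:\mu_j<\theta\}+\#\{j:\mu_j'>\theta\}\ge d,\qquad \theta\ge1 .
\]
Large $\theta$ shows that $b\ge d$. Taking $\theta$ slightly below $\mu_j$ shows that $\mu'_{d-j+1}$ exists and exceeds $\mu_j$, for $j=1,\ldots,d$.

Pair the line of $\mu_j$ with that of $\mu'_{d-j+1}$ for $j\le d$, and form $\lfloor(b-d)/2\rfloor$ pairs from the lines of $\mu_{d+1},\ldots,\mu_b$. For a pair with basis vectors $z,z'$ and parameters $\mu,\mu'$, the first line being positive, the vector $u=z/\sqrt\mu+iz'/\sqrt{\mu'}$ satisfies
\[
u^TGu=0,\qquad u^*\Phi u=\frac1\mu\pm\frac1{\mu'}>0 .
\]
In total we have found
\[
a+d+\Bigl\lfloor\frac{b-d}2\Bigr\rfloor=\Bigl\lfloor\frac{2a+b+d}2\Bigr\rfloor\ge\ell
\]
complex lines on which $g_1$ is positive definite. They are independent and mutually orthogonal for $\Phi$ and $G$, so $g_1$ is positive definite on the sum of any $\ell$ of them. \qed

\end{document}
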